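# The Best Low-Dimensional Linear Generative Prior for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Hand recently showed that no truncation of a linear generative model beats the full model in noiseless Gaussian compressed sensing. We ask whether truncation is the right way to build a $k$-dimensional prior at all. For every spectrum and every finite problem size, we determine the optimal $k$-dimensional linear prior for $m$ measurements. When $k\ge m+2$, it keeps the $k$ leading singular directions and adds the same amount to each retained variance: the discarded variance, plus any noise variance, divided by $k-m-1$. Without noise, its error is at most $(k-1)/(k-m-1)$ times that of the full model, and this constant is sharp. Truncation has no such guarantee. Its worst-case loss relative to the optimal prior of the same dimension grows like the square root of the ambient dimension.

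## 1 Introduction

In compressed sensing with a generative prior, a signal $x^\star\in\mathbb R^n$ is estimated from $m<n$ measurements $y=Ax^\star+\eta$ by searching the range of a generator [3]. The generator is built before the matrix $A$ is known. Gunn et al. [2] proposed keeping one generator for each latent dimension $k$ and choosing among them at inversion time.

Li and Hand [1] analyzed a linear version of this proposal, in which the $k$-dimensional generator is the truncated singular value decomposition of the true model. They proved that, without noise, the full model has the smallest expected error in this family.

Truncation is a natural choice because of the Eckart–Young theorem. However, that theorem concerns approximation, whereas a prior is used for inversion. The part of the signal outside the range of the generator still enters $y$, and the reconstruction must explain it with the directions that remain. Our goal is to find the $k$-dimensional linear prior that does this best, and to compare it with the full model and with the truncated one.

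The closest earlier work is by Sun et al. [4], who posed the same minimization in the language of meta-learning. They work in the limit where all dimensions grow proportionally, restrict to the leading eigenspace, and obtain weights from an optimization problem in $k$ variables. Li, Sen and Adlam [5] also optimize an asymptotic risk over representations. For Gaussian designs, our main theorem solves the problem of [4] in closed form at every finite size, over all subspaces and all weightings, and identifies every minimizer.

Several related questions have been studied. Xu and Hsu [9] give asymptotics for unweighted truncation. Wu and Xu [6] and Amari et al. [7] find weightings that minimize the limiting bias and variance of an interpolator separately. Oravkin and Rebeschini [8] find the best interpolator that is linear in $y$, and Spantini et al. [10] find the best low-rank estimator for a given $A$. These last two estimators may depend on $A$ arbitrarily, so they need not come from a generator fixed in advance. Enlarging a low-rank covariance to compensate for neglected directions is familiar in data assimilation as covariance inflation [11], and we borrow that term.

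### 1.1 Methodology

Let $m\ge1$ and $n\ge m+2$. Fix an invertible matrix $G_n=U\Sigma V^\top\in\mathbb R^{n\times n}$ with singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Write $U_k$ for the first $k$ columns of $U$, and set
$$
C=G_nG_n^\top,\qquad \lambda_i=\sigma_i^2,\qquad \Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad t_k=\sum_{i>k}\lambda_i .
$$
The signal and measurements are
$$
x^\star=G_nz^\star,\qquad y=Ax^\star+\eta .
$$
Here $z^\star\sim\mathcal N(0,I_n)$, the matrix $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, $\eta\sim\mathcal N(0,\varepsilon^2I_m)$, and all three are independent. The setting of [1] is $\varepsilon=0$.

A *$k$-dimensional linear prior* is a matrix $G\in\mathbb R^{n\times k}$ of rank $k$. It may depend on $G_n$, $m$ and $\varepsilon$, but not on $A$. We use the reconstruction rule of [1]: least squares when $k\le m$, and the shortest latent vector consistent with $y$ when $k\ge m$. In both cases,
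$$
\widehat x_G=G(AG)^\dagger y,\qquad E(G):=\mathbb E\|\widehat x_G-x^\star\|_2^2 .
$$
The truncated prior is $\mathcal G_k=U_k\Lambda_k^{1/2}$. We compare
$$
E(k):=E(\mathcal G_k)\qquad\text{and}\qquad E^\star(k):=\inf\{E(G):G\in\mathbb R^{n\times k},\ \operatorname{rank}G=k\}.
$$

For a $p\times p$ matrix $D\succeq0$ and a standard Gaussian $M\in\mathbb R^{m\times p}$, define
$$
B(D):=\mathbb E\operatorname{Tr}\big[D-DM^\top(MDM^\top)^\dagger MD\big].
$$
This is the noiseless full-model error for a signal with covariance $D$. It depends only on the eigenvalues of $D$ and vanishes when $\operatorname{rank}D\le m$. If $\varepsilon=0$, then $E(n)=B(C)$.

### 1.2 Main results

**Theorem 1 (The optimal prior).** *For $k\in\{1,\dots,n\}$ with $|k-m|\ge2$, let*
$$
\nu_k=\frac{t_k+\varepsilon^2}{|k-m|-1},\qquad \mathcal G_k^\star=U_k(\Lambda_k+\nu_kI_k)^{1/2}.
$$
*Then*
$$
E^\star(k)=E(\mathcal G_k^\star)=B(\Lambda_k+\nu_kI_k)+(m-1)\nu_k-\varepsilon^2 .
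$$
*Moreover:*

1. *If $k\ge m+2$, a prior $G$ is optimal if and only if $GG^\top$ is a positive multiple of $\mathcal G_k^\star(\mathcal G_k^\star)^\top$, for some choice of the singular vectors $U$.*
2. *If $k\le m-2$, a prior is optimal if and only if its range is that of $U_k$, for some choice of $U$.*
3. *If $|k-m|\le1$, every $k$-dimensional prior has infinite expected error.*

The substance of the theorem is the regime $k\ge m+2$. There, for $k<n$, truncation is optimal only when $\sigma_1=\dots=\sigma_k$.

The next result gives the cost of restricting the latent dimension.

**Theorem 2 (Comparison with the full model).** *Let $\varepsilon=0$. Then $E^\star(k)$ is strictly decreasing on $\{m+2,\dots,n\}$, and on this range*
$$
E(n)\le E^\star(k)\le\frac{k-1}{k-m-1}\,E(n).
$$
*For each $m$ and each $k\ge m+2$, no smaller constant is valid for all signal models. Furthermore, there is a model for which*
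$$
\min_{j\le k}E^\star(j)=\Big(1+\frac{m}{2(k-m)-1}\Big)E(n).
$$

Thus $m+1+\lceil m/\delta\rceil$ latent dimensions always suffice to come within a factor $1+\delta$ of the full model, whatever $n$ and the spectrum are. The term $m/\delta$ is necessary up to a factor of two, even if the dimension is tuned.

For truncation, the loss cannot be bounded independently of $n$.

**Theorem 3 (The cost of truncation).** *Let $\varepsilon=0$ and $m+2\le k\le n$, and put $\kappa=\frac{n-m-1}{k-m-1}$. Then*
$$
\frac12\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big)\ \le\ \sup_{G_n}\frac{E(k)}{E^\star(k)}\ \le\ 1+\frac12\sqrt{\frac{m(k-m)}{k-1}\,(\kappa-1)} .
$$
*In particular, the worst ratio over all spectra and all $k\ge m+2$ lies between $\frac12\sqrt{n-m-1}$ and $1+\sqrt{(n-m-2)/2}$.*

Tuning among the first $k$ truncations does not remove this loss.

**Corollary 4.** *Let $\varepsilon=0$. For every $m$, every $k\ge m+2$ and every $\delta>0$, there is a signal model with*
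$$
E(j)>\mathbb E\|x^\star\|_2^2\quad\text{for all }1\le j\le k,\qquad\text{and}\qquad E^\star(m+2)\le\delta\,\mathbb E\|x^\star\|_2^2 .
$$

In this model each of the first $k$ truncations is worse than returning zero, while an inflated prior of dimension $m+2$ recovers the signal almost perfectly.

The proofs rest on three observations:

- Variance outside the range of the generator has the same effect on the expected error as isotropic variance inside it, up to a term that does not depend on the weights (Lemma 2).
- A direction inside the range costs less per unit variance than a direction outside it (Lemma 3).
- The sensitivity of a prior to unmodeled signal is determined by an expected ratio of two distances (Lemma 5). This gives the square root in Theorem 3.

### 1.3 Examples

For the flat spectrum $C=I_n$ with $\varepsilon=0$ and $k\ge m+2$, we have $B(aI_k)=a(k-m)$. Theorem 1 gives
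$$
E^\star(k)=k-m+\frac{k-1}{k-m-1}(n-k),\qquad E(n)=n-m. \tag{1.1}
$$
This agrees with the known error of unweighted minimum-norm interpolation [12].

The step spectrum of [1] has $n=100$, $m=20$, two variances equal to $1$, and the rest equal to $0.01$. At $k=41$ we get $\nu_k=0.0295$, so the optimal prior nearly quadruples the small retained variances. By Theorem 2, the optimal prior with $k=41$ is within a factor of two of the full model for every spectrum.

### 1.4 Discussion

The optimal priors are as easy to tune as the truncated ones. Their ranges are nested, and $\mathcal G_k^\star$ is computed from the leading $k$ singular pairs and the total variance.

The need for inflation comes from fitting $y$ exactly. If a Tikhonov penalty is allowed, the same argument shows that truncation with the right penalty is optimal (Remark 1).

Theorem 3 determines the growth in $n$. For an individual pair $(m,k)$, its two bounds may differ by a factor of order $\sqrt{\min(m,k-m)}$, and we do not close this gap.

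Finally, [1] states that $E(m+1)$ is finite. By Theorem 1 it is infinite when $n\ge m+2$, as in the unweighted case [12]. Our proofs do not use the results of [1].

### 1.5 Organization of the paper

Section 2 proves Theorem 1. Section 3 proves Theorem 2, and Section 4 proves Theorem 3 and Corollary 4. The standard facts (F1)–(F3) are collected in Appendix A.

### 1.6 Notation

Let $M\in\mathbb R^{m\times p}$ be standard Gaussian. A *decoder* is a measurable function $K=K(M)\in\mathbb R^{p\times m}$. For $D\succeq0$, set
$$
R(K;D)=\mathbb E\operatorname{Tr}\big[(I-KM)D(I-KM)^\top\big],\qquad \tau(K)=1+\mathbb E\|K\|_F^2 .
$$
The quantity $R(K;D)$ is linear in $D$. For $S\succeq0$ of rank at least $m$, the decoder
$$
K_S=SM^\top(MSM^\top)^{-1}
$$
is defined almost surely. It is a right inverse of $M$, so
$$
\|K_S\|_F\ge\|M^\dagger\|_F . \tag{1.2}
$$
For $W\in\mathbb R^{n\times k}$ with orthonormal columns, write $C_W=W^\top CW$ and $t_W=\operatorname{Tr}C-\operatorname{Tr}C_W$. We use the convention $0\cdot\infty=0$.

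## 2 Proof of the main theorem

We first express the error in coordinates on the range of the generator. We then treat the three regimes of $k$ separately.

### 2.1 Reduction to the range of the generator

Write $G=WH$, where $W$ has orthonormal columns and $H$ is invertible. The matrix $M=AW$ is standard Gaussian. Almost surely $\widehat x_G=WKy$, where $K=K_S$ with $S=HH^\top$ if $k\ge m$, and $K=M^\dagger$ if $k\le m$.

**Lemma 1.** *For every decoder $K=K(AW)$,*
$$
\mathbb E\|WKy-x^\star\|_2^2+\varepsilon^2=R(K;C_W)+(t_W+\varepsilon^2)\,\tau(K).
$$

*Proof.* As in [4, 12], we treat the unmodeled part of the signal as noise. Write $x^\star=Wu+w$ with $W^\top w=0$. Then $y=Mu+\xi$, where $\xi=Aw+\eta$. Given $x^\star$, the vector $\xi$ is $\mathcal N(0,(\|w\|^2+\varepsilon^2)I_m)$ and is independent of $M$. The squared error is
$$
\|(KM-I)u+K\xi\|^2+\|w\|^2 .
$$
Average over $\xi$, and then use $\mathbb E\,uu^\top=C_W$ and $\mathbb E\|w\|^2=t_W$. ∎

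### 2.2 Proof of the main result

*Proof of Theorem 1.*

**Regime 1: $k\ge m+2$.** This is Proposition 5 below.

**Regime 2: $k\le m-2$.** Here $KM=I$, so $R(K;C_W)=0$. By (F1), $\tau(K)=\frac{m-1}{m-k-1}$. Lemma 1 gives
$$
E(G)+\varepsilon^2=\frac{m-1}{m-k-1}(t_W+\varepsilon^2). \tag{2.1}
$$
By (F3), $t_W\ge t_k$, with equality exactly for leading singular subspaces. Since $B(\Lambda_k+\nu_kI)=0$ in this regime, the stated formula follows.

**Regime 3: $|k-m|\le1$.** We have $t_W>0$ because $k<n$. By (1.2) and (F1), $\tau(K)=\infty$. Lemma 1 gives $E(G)=\infty$. ∎

### 2.3 Main result for the underdetermined regime

**Proposition 5.** *The formula for $E^\star(k)$ and assertion 1 of Theorem 1 hold for $m+2\le k\le n$.*

*Proof.* **Step 1: the best prior with a given range.** Fix $W$, and let
$$
\nu_W=\frac{t_W+\varepsilon^2}{k-m-1},\qquad D=C_W+\nu_WI .
$$
Let $S\succeq0$ have rank at least $m$. Lemma 2 below gives
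$$
(t_W+\varepsilon^2)\tau(K_S)=R(K_S;\nu_WI)+(m-1)\nu_W.
$$
Substituting into Lemma 1 and applying (F2),
$$
\mathbb E\|WK_Sy-x^\star\|^2+\varepsilon^2=R(K_S;D)+(m-1)\nu_W\ \ge\ B(D)+(m-1)\nu_W . \tag{2.2}
$$
Equality holds if and only if $K_S=K_D$ almost surely. In particular, it holds when $S$ is a positive multiple of $D$.

Conversely, suppose that $S\succ0$ and $K_S=K_D$ almost surely. By continuity, the two decoders agree at every $M$ of full row rank. Comparing their ranges shows that $D^{-1}S$ preserves every $m$-dimensional subspace of $\mathbb R^k$. Since $1\le m<k$, every line is an intersection of such subspaces. Hence $D^{-1}S$ preserves every line and is a scalar matrix.

Thus $WD^{1/2}$ is optimal among priors with the same range as $W$, and the optimal $GG^\top$ is unique up to scale.

**Step 2: the best range.** Choose the basis $W$ so that $C_W=\operatorname{diag}(\mu_1,\dots,\mu_k)$ with $\mu_1\ge\dots\ge\mu_k$. Then $D$ is diagonal. Put $b_i=\mathbb E\|(I-K_DM)e_i\|^2$.

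The priors $WD^{1/2}$ and $U_kD^{1/2}$ use the same decoder $K_D$, and $t_W-t_k=\sum_{i\le k}(\lambda_i-\mu_i)$. Applying Lemma 1 to both gives
$$
E(WD^{1/2})-E(U_kD^{1/2})=\sum_{i=1}^k(\lambda_i-\mu_i)\big(\tau(K_D)-b_i\big). \tag{2.3}
$$
By (F3), $\lambda_i\ge\mu_i$. By Lemma 3 below, $\tau(K_D)>b_i$. So (2.3) is nonnegative, and it vanishes only when $W$ spans a leading singular subspace.

Using Step 1 for $W$ and then for $U_k$, we obtain
$$
E(G)\ge E(WD^{1/2})\ge E(U_kD^{1/2})\ge E(\mathcal G_k^\star).
$$
The equality cases in the two steps give assertion 1. The value of $E(\mathcal G_k^\star)$ follows from (2.2) with $W=U_k$. ∎

### 2.4 Auxiliary lemmas for the underdetermined regime

**Lemma 2.** *Let $k\ge m+2$, and let $S\succeq0$ be a $k\times k$ matrix of rank at least $m$. Then*
$$
(k-m-1)\,\tau(K_S)=R(K_S;I_k)+m-1 .
$$
*Both sides are finite if $S\succ0$.*

*Proof.* Let $T=MM^\top$ and $Q=M^\top T^{-1/2}$, so that $Q^\top Q=I_m$. Multiplying $M$ on the right by an orthogonal matrix preserves its law, fixes $T$ and rotates $Q$. Hence $Q$ is uniformly distributed given $T$, and the two are independent.

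The matrix
$$
\Pi=K_SM=SQ(Q^\top SQ)^{-1}Q^\top
$$
depends only on $Q$. It satisfies $K_S=\Pi QT^{-1/2}$ and $\Pi QQ^\top=\Pi$. Therefore, by (F1),
$$
\mathbb E\big[\|K_S\|_F^2\mid Q\big]=\operatorname{Tr}\big(Q^\top\Pi^\top\Pi Q\;\mathbb E\,T^{-1}\big)=\frac{\|\Pi\|_F^2}{k-m-1}.
$$
Since $\operatorname{Tr}\Pi=m$, we have $\|\Pi\|_F^2=\|I-\Pi\|_F^2+2m-k$. It follows that
$$
(k-m-1)\tau(K_S)=(k-m-1)+R(K_S;I)+2m-k,
$$
which is the claim. If $S\succ0$, the operator norm of $\Pi$ is at most the condition number of $S$, so both sides are finite. ∎

**Lemma 3.** *Let $k\ge m+2$ and $S=\operatorname{diag}(s_1,\dots,s_k)\succ0$. Then, for every $i$,*
$$
b_i:=\mathbb E\|(I-K_SM)e_i\|^2<\tau(K_S).
$$

*Proof.* Append an independent standard Gaussian column $a$ to form $M'=[M,\ a]$. Let $S'=\operatorname{diag}(s_1,\dots,s_k,0)$, and let $S''$ be obtained from $S'$ by exchanging diagonal entries $i$ and $k+1$.

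The decoder $K_{S'}(M')$ is $K_S(M)$ with a zero row appended. For $j\le k$, column $j$ of $I-K_{S'}M'$ has mean squared norm $b_j$. The last column is $(-K_Sa,\,1)$, with mean squared norm $\tau(K_S)$. Consequently,
$$
R(K_{S'};S'')=B(S')+s_i\big(\tau(K_S)-b_i\big).
$$
The last row of $K_{S''}$ is almost surely nonzero, so $K_{S''}\ne K_{S'}$. By (F2),
$$
R(K_{S'};S'')>B(S'')=B(S'),
$$
and the claim follows. ∎

**Remark 1.** Let $k<n$, and suppose the latent vector instead minimizes $\|AGz-y\|^2+\gamma\|z\|^2$ with $\gamma>0$. Then $G=\mathcal G_k$ and $\gamma=t_k+\varepsilon^2$ form an optimal pair.

Indeed, the decoder is now $K_{S,\gamma}=SM^\top(MSM^\top+\gamma I)^{-1}$. Completing the square shows that it minimizes $R(K;S)+\gamma\tau(K)$. By Lemma 1, the best choice on a given range is $S=C_W$ and $\gamma=t_W+\varepsilon^2$. The proof of Lemma 3 applies with $R+\gamma\tau$ in place of $R$, so the comparison (2.3) again selects $W=U_k$.

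## 3 Comparison with the full model

Since $\mathcal G_k^\star$ is optimal among all priors, it is at least as good as a prior whose columns are random samples of the signal. The error of that random prior follows from the calculation used to analyze the generalized Nyström approximation [13, Theorem 4.3]; see also [14]. We include the calculation.

*Proof of Theorem 2.* **Monotonicity.** Let $m+2\le k<n$. The reconstruction with $\mathcal G_k^\star$ can be written as $WK_Sy$ with $W=U_{k+1}$ and $S=\operatorname{diag}(\Lambda_k+\nu_kI,\,0)$. Apply (2.2) in dimension $k+1$. The last row of $K_S$ is zero and that of $K_D$ is not, so the inequality is strict. Hence $E^\star(k)>E^\star(k+1)$. Since $\nu_n=0$, we also have $E^\star(n)=E(n)$.

**Upper bound.** Let $Z\in\mathbb R^{n\times k}$ be an independent standard Gaussian matrix, and take $G=G_nZ$. Let $Q\in\mathbb R^{n\times m}$ be an orthonormal basis of the row space of $AG_n$, and put $P=QQ^\top$. Then $E(n)=\mathbb E\|G_n(I-P)\|_F^2$.

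The constraint $AGz=y$ is equivalent to $Q^\top Zz=Q^\top z^\star$. Its shortest solution is $v=(Q^\top Z)^\dagger Q^\top z^\star$. Since $PZv=Pz^\star$,
$$
\widehat x_G-x^\star=G_n(I-P)(Zv-z^\star).
$$
Given $A$, $Q^\top Z$ and $Q^\top z^\star$, the vector $(I-P)(Zv-z^\star)$ is centered Gaussian with covariance $(1+\|v\|^2)(I-P)$. By (F1), $\mathbb E[\|v\|^2\mid A]=m/(k-m-1)$. Therefore
$$
E^\star(k)\le\mathbb E_Z\,E(G_nZ)=\frac{k-1}{k-m-1}\,E(n).
$$

**Sharpness.** Take $C=I_n$. By (1.1), the ratio $E^\star(k)/E(n)$ tends to $\frac{k-1}{k-m-1}$ as $n\to\infty$.

For the last assertion, take $C=I_n$ with $n=2k-m-1$. Then (1.1) gives $E^\star(k)=n$ and $E(n)=n-m=2(k-m)-1$. For $j\le m-2$, equation (2.1) gives $E^\star(j)=\frac{(m-1)(n-j)}{m-j-1}\ge n$. For the remaining $j<k$, either $E^\star(j)=\infty$ or monotonicity gives $E^\star(j)>n$. Thus the minimum over $j\le k$ equals $n$. ∎

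## 4 Comparison with spectral truncation

Throughout this section, $\varepsilon=0$ and $d=k-m\ge2$.

### 4.1 Auxiliary lemmas

For $s>-\lambda_k$, define
$$
F(s)=B(\Lambda_k+sI)+(m-1)s,\qquad f(s)=(d-1)\,\tau(K_{\Lambda_k+sI}).
$$
The optimal error is a value of $F$, and the truncated error is the corresponding value of its tangent line at zero.

**Lemma 4.** *The function $F$ is concave, and $F(s')-F(s)=\int_s^{s'}f$. Moreover,*
$$
E^\star(k)=F(\nu_k),\qquad E(k)=F(0)+\nu_kf(0).
$$

*Proof.* By (F2) and Lemma 2,
$$
F(s')\le R(K_{\Lambda_k+sI};\Lambda_k+s'I)+(m-1)s'=F(s)+(s'-s)f(s).
$$
Thus $F$ has a supporting line of slope $f(s)$ at every $s$. It is therefore concave and locally Lipschitz, with $F'=f$ almost everywhere. The two error formulas follow from Theorem 1 and Lemma 1, respectively. ∎

Let $g_1,\dots,g_{m+1}$ be independent $\mathcal N(0,I_k)$ vectors. For $S\succ0$, let $r_j(S)$ be the distance from $S^{1/2}g_j$ to the span of $S^{1/2}g_1,\dots,S^{1/2}g_{j-1}$. Define
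$$
\phi(S)=\mathbb E\,\frac{r_m(S)}{r_{m+1}(S)} .
$$

**Lemma 5.** *For $S\succ0$, we have $\tau(K_S)=1+m(\phi(S)-1)$. If $S\preceq S'\preceq\rho S$, then*
$$
\rho^{-1/2}\phi(S)\le\phi(S')\le\rho^{1/2}\phi(S).
$$

*Proof.* Take $g_1,\dots,g_m$ as the rows of $M$. The vector
$$
q=K_S^\top g_{m+1}=(MSM^\top)^{-1}MSg_{m+1}
$$
consists of the least-squares coefficients of $S^{1/2}g_{m+1}$ on $S^{1/2}g_1,\dots,S^{1/2}g_m$. By exchangeability,
$$
\mathbb E\|K_S\|_F^2=\mathbb E\|q\|^2=m\,\mathbb E\,q_m^2 .
$$

Project $S^{1/2}g_m$ and $S^{1/2}g_{m+1}$ onto the orthogonal complement of $S^{1/2}g_1,\dots,S^{1/2}g_{m-1}$. Let $N$ be the $2\times2$ Gram matrix of the two projections. Then
$$
q_m=\frac{N_{12}}{N_{11}},\qquad \frac{r_m}{r_{m+1}}=\frac{N_{11}}{\sqrt{\det N}} .
$$
The law of $N$ is invariant under orthogonal conjugation, because the pair $(g_m,g_{m+1})$ can be rotated. Given the eigenvalues $a,b$ of $N$, we may therefore take $N_{11}=a\cos^2\theta+b\sin^2\theta$ with $\theta$ uniform. The averages of $N_{11}$, $N_{11}^{-1}$ and $N_{11}^{-2}$ over $\theta$ are, respectively,
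$$
\frac{a+b}{2},\qquad\frac1{\sqrt{ab}},\qquad\frac{a+b}{2(ab)^{3/2}} .
$$
Since $N_{12}^2=(a+b)N_{11}-N_{11}^2-ab$, both $1+q_m^2$ and $r_m/r_{m+1}$ have average $(a+b)/(2\sqrt{ab})$. This proves the identity.

Finally, $r_j(S)^2$ is the minimum of $v^\top Sv$ over $v\in g_j+\operatorname{span}(g_1,\dots,g_{j-1})$. Hence $r_j(S)\le r_j(S')\le\sqrt\rho\,r_j(S)$, which gives both inequalities. ∎

**Lemma 6.** *For $\rho\ge1$, let $\psi(\rho)=\phi(\operatorname{diag}(\rho I_m,I_d))$. Then $\psi(\rho)/\sqrt\rho$ is nonincreasing and has a limit $c_0>0$ as $\rho\to\infty$.*

*Proof.* Monotonicity follows from Lemma 5. It remains to bound the ratio below.

Let $g_j'\in\mathbb R^m$ consist of the first $m$ coordinates of $g_j$. The quantity $r_m/\sqrt\rho$ is at least the distance from $g_m'$ to the span of $g_1',\dots,g_{m-1}'$, which is almost surely positive. Also, almost surely some $v\in g_{m+1}+\operatorname{span}(g_1,\dots,g_m)$ has its first $m$ coordinates equal to zero, and then $r_{m+1}\le\|v\|$. Thus $r_m/(\sqrt\rho\,r_{m+1})$ is bounded below by a positive random variable that does not depend on $\rho$. ∎

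### 4.2 Proof of Theorem 3

The case $k=n$ is immediate, so assume $k<n$.

**Upper bound.** Rescale so that $\lambda_k=1$. Then $t_k\le n-k$, and $\nu:=\nu_k$ satisfies $0<\nu\le\kappa-1$. Put
$$
c=md\ge k-1,\qquad \alpha(s)=\frac{d-1}{d}\,\phi(\Lambda_k+sI).
$$
By Lemma 5,
$$
f(s)=k-1+c\,(\alpha(s)-1).
$$
By (1.2) and (F1), $f(s)\ge k-1$, so $\alpha(s)\ge1$. For $s\ge0$ we have $\Lambda_k\preceq\Lambda_k+sI\preceq(1+s)\Lambda_k$, so Lemma 5 also gives $\alpha(s)\ge\alpha(0)/\sqrt{1+s}$.

Set $\beta=\alpha(0)-1$ and $J=\int_0^\nu(\alpha(s)-1)\,ds$. Since $F(0)\ge0$, Lemma 4 gives
$$
E^\star(k)\ge(k-1)\nu+cJ,\qquad E(k)-E^\star(k)=c(\nu\beta-J). \tag{4.1}
$$
For any $0\le u\le\sqrt{1+\nu}-1$, the two lower bounds on $\alpha$ imply
$$
J\ge\int_0^{(1+u)^2-1}\Big(\frac{1+\beta}{\sqrt{1+s}}-1\Big)ds=2\beta u-u^2 .
$$
Choose
$$
\Gamma=\frac12\sqrt{\frac{c\nu}{k-1}},\qquad u=\frac{\nu}{2+2\Gamma}.
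$$
This $u$ is admissible, because $2+2\Gamma\ge2+\sqrt\nu\ge1+\sqrt{1+\nu}$. We obtain
$$
(1+\Gamma)cJ\ \ge\ c\nu\beta-\frac{c\nu^2}{4(1+\Gamma)}\ \ge\ c\nu\beta-\frac{c\nu^2}{4\Gamma}\ =\ c\nu\beta-\Gamma(k-1)\nu .
$$
By (4.1), this implies $E(k)-E^\star(k)\le\Gamma E^\star(k)$. The upper bound follows from $\nu\le\kappa-1$.

**Lower bound.** Take $\lambda_1=\dots=\lambda_m=L>1$ and $\lambda_{m+1}=\dots=\lambda_n=1$. Then $\nu:=\nu_k=\kappa-1$. Since $\phi$ is invariant under scaling,
$$
f(s)=(d-1)\Big(m\,\psi\Big(\frac{L+s}{1+s}\Big)-m+1\Big),\qquad -1<s\le\nu .
$$
Let $c_1=(d-1)mc_0>0$. By Lemma 6, $f(s)/\sqrt L\to c_1/\sqrt{1+s}$ as $L\to\infty$. The same lemma bounds $f(s)/\sqrt L$ on $(-1,\nu]$ by a multiple of $(1+s)^{-1/2}$ that does not depend on $L$.

For fixed $L$, the matrix $\Lambda_k+sI$ tends to a matrix of rank $m$ as $s\downarrow-1$. The integrand defining $B(\Lambda_k+sI)$ is bounded and tends to zero almost surely, so $F(s)\to-(m-1)$. Lemma 4 and dominated convergence now give
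$$
\frac{F(s)}{\sqrt L}=\frac{1}{\sqrt L}\Big(-(m-1)+\int_{-1}^sf\Big)\longrightarrow2c_1\sqrt{1+s}\qquad(L\to\infty).
$$
Therefore
$$
\frac{E(k)}{E^\star(k)}=\frac{F(0)+\nu f(0)}{F(\nu)}\longrightarrow\frac{2+\nu}{2\sqrt{1+\nu}}=\frac12\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big).
$$

For the last assertion of the theorem, take $k=m+2$ in the lower bound. In the upper bound, use $\kappa-1=\frac{n-k}{d-1}$ and $\frac{md}{(k-1)(d-1)}\le2$. ∎

### 4.3 Proof of Corollary 4

Let $0<h<1$ and $n>k$. Take $\lambda_1=\dots=\lambda_m=1$, and let the remaining eigenvalues equal $h/(n-m)$. Then $\mathbb E\|x^\star\|^2=m+h$.

By (F2), $E(n)$ is at most the error of any estimator that is linear in $y$. Applying Lemma 1 with $W=U_m$ and $K=M^\top(MM^\top+hI)^{-1}$ gives
$$
E(n)\le h+\mathbb E\operatorname{Tr}\big[h(hI+M^\top M)^{-1}\big],\qquad M\in\mathbb R^{m\times m}.
$$
The right side does not depend on $n$, and it tends to zero with $h$ by bounded convergence. Theorem 2 gives $E^\star(m+2)\le(m+1)E(n)$. We may thus fix $h$ so that $E^\star(m+2)\le\delta m$ for every $n$.

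It remains to bound $E(j)$ from below for $1\le j\le k$.

- For $j\le m-2$, equation (2.1) gives $E(j)=\frac{m-1}{m-j-1}(m-j+h)>m+h$.
- For $|j-m|\le1$, the error is infinite.
- For $m+2\le j\le k$, Lemma 1 gives $E(j)\ge t_j\,\tau(K_{\Lambda_j})$. As $n\to\infty$, we have $t_j\to h$, while $\tau(K_{\Lambda_j})\to\infty$ by Lemmas 5 and 6 with $\rho=(n-m)/h$.

Any sufficiently large $n$ gives the required model. ∎

## Appendix A. Standard facts

**(F1) Inverse Wishart moments** [15]. Let $M\in\mathbb R^{m\times k}$ be standard Gaussian. If $k\ge m+2$, then $\mathbb E(MM^\top)^{-1}=I_m/(k-m-1)$. If $|k-m|\ge2$, then
$$
\mathbb E\|M^\dagger\|_F^2=\frac{\min(m,k)}{|k-m|-1}.
$$
This expectation is infinite if $|k-m|\le1$.

**(F2) Best linear estimation.** If $D\succeq0$ has rank at least $m$, then every decoder satisfies
$$
R(K;D)=B(D)+\mathbb E\big\|(K-K_D)(MDM^\top)^{1/2}\big\|_F^2 .
$$
To see this, expand $I-KM=(I-K_DM)-(K-K_D)M$ and use $(I-K_DM)DM^\top=0$. In particular, $R(K;D)\ge B(D)$, with equality if and only if $K=K_D$ almost surely.

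**(F3) Poincaré separation and Ky Fan's principle** [16]. Let $W\in\mathbb R^{n\times k}$ have orthonormal columns. The decreasingly ordered eigenvalues of $W^\top CW$ satisfy $\mu_i\le\lambda_i$. Equality holds for all $i\le k$ if and only if the range of $W$ is spanned by orthonormal eigenvectors of $C$ for $\lambda_1,\dots,\lambda_k$.
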